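# Dual-Free Optimization for the Price of a Single Dual Call

Claude

*Autonomous unpublished manuscript*

## Abstract

Fast decentralized algorithms often use proximal operators or conjugate gradients of the local functions, and each such call is a finite-sum problem in itself. The DVR algorithm of Hendrikx, Bach and Massoulié removes these calls from one particular dual method, and gives up direct acceleration in doing so. We ask how many gradients are needed to remove them from an arbitrary fixed-step method. We show that all the calls together cost as much as one. If a method reaches precision $\varepsilon$ when its subproblems are solved to precision $\delta$, then it can be run unchanged on simulated answers and still reach $\varepsilon$ in expectation. Each summand is queried $O(\sqrt{1+L_{ij}/\sigma_i}\,\log\delta^{-1})$ times in total, whatever the number of calls. The method's guarantee only needs to hold with an arbitrarily small fixed margin in the regularity constants. The bound is optimal up to the logarithm, and it fails for general nonlinear methods.

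## 1 Introduction

We work in the setting of Hendrikx et al. (2020), where $n$ nodes jointly solve

$$\min_{x\in\mathbb R^d}\ \sum_{i=1}^n f_i(x),\qquad f_i(x)=\frac{\sigma_i}{2}\|x\|^2+\sum_{j=1}^m f_{ij}(x). \tag{1}$$

Here $\sigma_i>0$, the summand $f_{ij}$ is convex and $L_{ij}$-smooth with $L_{ij}>0$, and $f_i$ is $M_i$-smooth. We write $x^\star$ for the solution, $y_i^\star=\nabla f_i(x^\star)$, $\kappa_b=\max_i M_i/\sigma_i$ and $\kappa_s=\max_i\sum_jL_{ij}/\sigma_i$. A *query* is one evaluation of one $\nabla f_{ij}$. When nodes communicate through a gossip matrix $W$, its spectral gap is denoted by $\gamma$.

A method that makes $T$ proximal or conjugate-gradient calls at each node has $T$ finite-sum subproblems to solve there. We ask: *if the method itself may not be modified, how many queries does it take to run it?*

**Dual and dual-free methods.** Dual oracles give accelerated decentralized algorithms (Scaman et al., 2017; Hendrikx et al., 2019). Lan and Zhou (2018) observed that a dual step in the Bregman geometry of $f_{ij}^*$ amounts to a gradient evaluation at a moving average. Wang and Xiao (2017) and DVR build on this observation. It spends one query per dual step and changes the algorithm, which must then be analyzed again. Hendrikx et al. (2020) recover acceleration through Catalyst, with extra communications, and leave direct acceleration open. With a different algorithm, Li et al. (2022) obtain $O(\sqrt{\kappa_b/\gamma}\log\varepsilon^{-1})$ communications and $O((m+\sqrt{m\kappa_s})\log\varepsilon^{-1})$ queries per node.

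**Inexact steps and sliding.** One subproblem can be solved with $\tilde O(\sum_j\sqrt{1+L_{ij}/\sigma_i})$ queries (Jin et al., 2022). Warm starts and relaxed stopping rules make successive subproblems cheaper (Lin et al., 2015; Carmon et al., 2022), but each one still has a cost. Sliding and related techniques separate the number of gradients from the other costs (Ivanova et al., 2020; Kovalev et al., 2020; Lan and Ouyang, 2022; Lan et al., 2023). They are the closest precedents for our result, and each of them is built around its own outer method.

**Convergence proofs as objects.** Worst-case bounds for fixed-step methods are certified by nonnegative combinations of convexity inequalities (Drori and Teboulle, 2014; Taylor et al., 2017), also when the oracle is inexact (Barré et al., 2023). The resulting matrices, and their splitting into causal factors, are classical in control (Willems and Brockett, 1968; Zames and Falb, 1968; see Lessard et al., 2016). These tools normally serve to analyze or design algorithms. We use them to build an oracle.

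**Our contributions.** We show that any fixed-step method can be run with $\tilde O(\sum_j\sqrt{1+L_{ij}/\sigma_i})$ queries at node $i$. This number does not depend on $T$, even logarithmically. The coefficients, the communications and the error bound of the method are all preserved. To our knowledge, no reduction of this generality was known, even for $m=1$. The simulated answers need not be individually accurate. They only have to satisfy, on average, the one aggregate inequality on which the guarantee rests.

Section 2 builds the simulated oracle, and Section 3 states the main theorem and its limits. Section 4 applies it to accelerated dual ascent. Complete proofs are in the appendices.

## 2 Algorithm Design

We first turn the guarantee of a method into one bilinear inequality per node. We then diagonalize this inequality by a change of variables that can be computed online. Finally, we enforce the diagonal inequality with stochastic gradients.

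### 2.1 Fixed-step methods and certificates

For a closed convex function $f$, define the Fenchel gap

$$G_f(v,y)=f(v)+f^*(y)-\langle v,y\rangle\ \ge 0 .$$

A *call* is a triple $(a,b,c)$ with $a,b\ge0$, $a+b>0$ and $c\in\mathbb R^d$. An *answer* is any pair $(v,y)$ with

$$av+by=c.$$

The answer is *exact* if $y=\nabla f(v)$, and *$\delta$-accurate* if $G_f(v,y)\le\delta$. The cases $b=0$, $a=0$ and $ab>0$ correspond to the gradient, the conjugate gradient $\nabla f^*$ and the proximal operator.

A *fixed-step method* makes a finite, predetermined sequence of calls to the functions $f_i$. The numbers $a,b$ of each call are fixed in advance. Each $c$, and each output $\theta^{(1)},\dots,\theta^{(n)}$, is a linear combination of earlier answers with fixed scalar coefficients. In particular, the starting point is $0$. Gossip steps, momentum and fixed delays are all encoded in these coefficients. Examples include ADMM, EXTRA and accelerated dual ascent. We set

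$$\mathrm{err}=\sum_{i=1}^n\|\theta^{(i)}-x^\star\|^2 .$$

Fix a margin $\eta\in(0,1/2]$, and let $\mu_i=(1-\eta)\sigma_i$ and $H_i=(1+\eta)M_i$. Fix also $R,R'>0$, and consider problems that satisfy

$$\|x^\star\|\le R,\qquad \sum_i\|y_i^\star\|^2\le R'^2. \tag{2}$$

**Definition.** For $\delta>0$, a method is *$(\delta,\varepsilon)$-reliable* if $\mathrm{err}\le\varepsilon$ in every dimension, for all $\mu_i$-strongly convex and $H_i$-smooth functions $f_i$ satisfying (2), and for all $\delta$-accurate answers.

A fixed-step method that guarantees $\varepsilon_0$ on this class with exact answers is $(\delta,\varepsilon)$-reliable for every $\varepsilon>\varepsilon_0$ and some $\delta>0$. Indeed, a $\delta$-accurate answer has $\|y-\nabla f_i(v)\|\le\sqrt{2H_i\delta}$, and exact answers are Lipschitz in $c$ uniformly over the class. The outputs therefore move by $O(\sqrt\delta)$.

At a given node we drop the index $i$ and set $\Gamma=H-\mu$. We represent an answer by

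$$q=y-\nabla f(0)-\mu v,\qquad p=v-q/\Gamma, \tag{3}$$

and write $(p^\star,q^\star)$ for the image of $(x^\star,y^\star)$. In these coordinates a call reads

$$(a+b\mu)\,p+\Big(b+\frac{a+b\mu}{\Gamma}\Big)q=c-b\nabla f(0),$$

and both coefficients are positive.

A square matrix is *doubly hyperdominant* if its off-diagonal entries are nonpositive and its row and column sums are nonnegative.

**Lemma 1 (Certificate).** *For a $(\delta,\varepsilon)$-reliable fixed-step method, there are doubly hyperdominant matrices $\Lambda^i$, indexed by the calls to node $i$, with the following property. For every problem satisfying (2) and all answers, accurate or not,*

$$\mathrm{err}+\sum_{i=1}^n\Big[\sum_{k,l}\Lambda^i_{kl}\langle p_k-p_i^\star,\,q_l-q_i^\star\rangle+\delta\operatorname{tr}\Lambda^i\Big]\le\varepsilon. \tag{4}$$

The proof, in Appendix A, is a duality argument in the style of performance estimation. It now suffices that each node makes its own bracket in (4) nonnegative in expectation. The node must do this online, without knowing $x^\star$.

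### 2.2 From a certificate to weighted calls

Number the calls to one node from $1$ to $T$. We apply Gaussian elimination to $\Lambda^{(T)}=\Lambda$, *starting from the last call*. Let $\pi_k=\Lambda^{(k)}_{kk}$ and

$$\Lambda^{(k-1)}_{ll'}=\Lambda^{(k)}_{ll'}-\Lambda^{(k)}_{lk}\Lambda^{(k)}_{kl'}/\pi_k\qquad(l,l'<k).$$

If $\pi_k=0$, then row $k$ and column $k$ vanish, and we delete them.

Every $\Lambda^{(k)}$ is doubly hyperdominant. Indeed, off-diagonal entries can only decrease, and a row sum $r_l$ becomes $r_l-\Lambda^{(k)}_{lk}r_k/\pi_k\ge r_l$. The same holds for columns. The elimination gives

$$\sum_{k,l}\Lambda_{kl}\langle p_k-p^\star,q_l-q^\star\rangle=\sum_{k:\,\pi_k>0}\frac1{\pi_k}\Big\langle\sum_{l\le k}\Lambda^{(k)}_{lk}(p_l-p^\star),\ \sum_{l\le k}\Lambda^{(k)}_{kl}(q_l-q^\star)\Big\rangle. \tag{5}$$

Let $\alpha_k=\sum_{l\le k}\Lambda^{(k)}_{lk}\ge0$ and $\beta_k=\sum_{l\le k}\Lambda^{(k)}_{kl}\ge0$. There are two cases.

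If $\alpha_k\beta_k=0$, we set $w_k=0$ and answer without any query. When $\pi_k=0$, any answer will do. When $\alpha_k=0<\pi_k$, the first factor of the $k$-th term does not involve $p^\star$. We choose $p_k$ to make it vanish, and the call then determines $q_k$. The case $\beta_k=0<\pi_k$ is symmetric.

If $\alpha_k\beta_k>0$, we define

$$w_k=\frac{\alpha_k\beta_k}{\pi_k},\qquad \hat p_k=\frac1{\alpha_k}\sum_{l\le k}\Lambda^{(k)}_{lk}p_l,\qquad \hat q_k=\frac1{\beta_k}\sum_{l\le k}\Lambda^{(k)}_{kl}q_l .$$

Given the earlier answers, $\hat p_k$ and $\hat q_k$ are affine in $p_k$ and $q_k$ respectively, with positive scalar slopes. Answering call $k$ is thus equivalent to answering a *weighted call* $\hat a\hat p_k+\hat b\hat q_k=\hat c$, with $\hat a,\hat b>0$ and weight $w_k$.

With these conventions, (5) becomes

$$\sum_{k,l}\Lambda_{kl}\langle p_k-p^\star,q_l-q^\star\rangle=\sum_kw_k\langle\hat p_k-p^\star,\hat q_k-q^\star\rangle,\qquad \sum_kw_k=\mathbf 1^\top\Lambda\mathbf 1\le\operatorname{tr}\Lambda. \tag{6}$$

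The value of $\sum_kw_k$ is obtained by replacing all the differences in (5) by the scalar $1$.

### 2.3 Dual-free implementation

The node first queries each summand at $0$, and sets

$$g_j(x)=f_j(x)-f_j(0)-\langle\nabla f_j(0),x\rangle,\qquad \nu=\eta\sigma,\qquad g=\frac\nu2\|\cdot\|^2+\sum_jg_j .$$

Then $g$ is $(M-\mu)$-smooth, $q^\star=\nabla g(x^\star)$ and $p^\star=x^\star-q^\star/\Gamma$. The parameters are

$$K=\frac3\eta,\qquad N_j=\max\Big\{1,\,2\sqrt{L_j/\nu}\Big\},\qquad N=\sum_jN_j,\qquad S_0=\frac{\delta}{MR^2}\sum_kw_k .$$

The node stores vectors $\bar u,\bar s,A,z_1,\dots,z_m$, initially $0$, together with the gradients $\nabla g_j(z_j)$. It also stores scalars $S,\Omega,\Omega^{(1)},\dots,\Omega^{(m)}$, with initial values $S=S_0$ and $\Omega=\Omega^{(j)}=1$. This state is never reset between calls.

To answer a weighted call, the node cuts its weight into consecutive pieces $w$, each as large as possible subject to

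$$\frac{K^2w}{S+w}\le\frac1{3N}. \tag{7}$$

It runs Algorithm 1 once per piece, always with the same $(\hat a,\hat b,\hat c)$. It returns the $w$-weighted average of the results.

---

**Algorithm 1** One step, with weight $w$ and call $(\hat a,\hat b,\hat c)$

1. Set $S\leftarrow S+w$, $\ \rho=Kw/S$, $\ \rho'=\dfrac{K\rho}{1+(K-1)\rho}$, $\ \Omega^+=\dfrac{\Omega}{1-\rho'}$ and $\omega=\Omega^+-\Omega$.
2. For each $j$ with $\Omega^+>(1+1/N_j)\,\Omega^{(j)}$, set $z_j\leftarrow\bar u$ and $\Omega^{(j)}\leftarrow\Omega$, and query $\nabla g_j(z_j)$.
3. Solve the following linear system in $(u,s,p,q)$:
$$\frac\nu2(\Omega^++\omega)\,u=A+\omega\Big(s-\sum_j\nabla g_j(z_j)\Big),\qquad \hat ap+\hat bq=\hat c,$$
$$q=\bar s+\frac{\rho'}\rho(s-\bar s),\qquad p=\bar u+\frac{\rho'}\rho(u-\bar u)+\frac{q-2\bar s}\Gamma .$$
4. Draw index $j$ with probability $N_j\rho'$, and set
$$\zeta=\frac1{N_j\rho'}\Big[\nabla g_j\Big(\frac{N_jz_j+u}{N_j+1}\Big)-\nabla g_j(z_j)\Big].$$
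With the remaining probability, make no query and set $\zeta=0$.
5. Set $A\leftarrow\frac\nu2\Omega^+u-\omega\zeta$, $\ \bar u\leftarrow\bar u+\rho'(u-\bar u)$, $\ \bar s\leftarrow\bar s+\rho'(s-\bar s)$ and $\Omega\leftarrow\Omega^+$. Return $(p,q)$.

---

In line 3, the vectors $u$, $q$ and $p$ are affine in $s$ with positive scalar slopes, so the solution is unique and explicit. Condition (7) gives

$$\rho\le\rho'\le K\rho\le\frac1{3N}, \tag{8}$$

so the probabilities in line 4 sum to at most $1/3$.

## 3 Convergence Rate

We can now state the main result.

**Theorem 1.** *Run a $(\delta,\varepsilon)$-reliable fixed-step method on a problem (1) that satisfies (2), and answer its calls as in Section 2. Then*

$$\mathbb E\sum_{i=1}^n\|\theta^{(i)}-x^\star\|^2\le\varepsilon .$$

*For every $i$ and $j$, the expected number of queries to $\nabla f_{ij}$ over the whole run is at most*

$$1+\frac{63}{\eta^2}\max\Big\{1,\ 2\sqrt{\frac{L_{ij}}{\eta\sigma_i}}\Big\}\log\Big(1+\frac{M_iR^2}\delta\Big).$$

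*Proof sketch.* By (4) and (6), it suffices to prove $\mathbb E\sum_kw_k\langle\hat p_k-p^\star,\hat q_k-q^\star\rangle\ge-\delta\sum_kw_k$ at each node. Variance reduction bounds the Fenchel gap of the averages $(\bar u,\bar s)$ by the empirical covariance of $u$ and $s$. Exact gradients satisfy the same bound, by Jensen's inequality. The extrapolation by $\rho'/\rho$ strengthens this bound by a factor $K$, which lets us use the batch constant $M$ almost without loss. Finally, queries are made at a rate proportional to the growth of $\log S$, and $S$ grows by a total factor $1+MR^2/\delta$ however many calls there are. The full proof is in Appendix B. ∎

**Computation complexity.** For fixed $\eta$, node $i$ makes $O(\sum_j\sqrt{1+L_{ij}/\sigma_i}\,\log(2+M_iR^2/\delta))$ queries. This is the order of what an accelerated finite-sum solver spends on one conjugate-gradient call. Only queries are counted here. The change of variables of Section 2.2 takes $O(T^2)$ vector operations in general, and $O(T)$ when $\Lambda$ is banded.

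**Communication complexity.** The simulation is local and adds no message. Among fixed-step methods, dual oracles therefore save no communication over stochastic gradients, apart from the margin $1\pm\eta$ in the regularity constants. This holds on every network and for every fixed communication schedule.

**Primal methods.** Gradient calls are also covered. Any batch fixed-step method, accelerated or not, can thus be run with the number of queries of an accelerated variance-reduced method.

**Finding the certificate.** The matrices $\Lambda^i$ depend on the method and on the constants, but not on the data or the dimension. They can be computed beforehand by semidefinite programming. A convergence proof of the form (4) can also be used directly.

**Links with DVR.** Both DVR and Algorithm 1 evaluate $\nabla f_{ij}$ at a convex combination of a stored point and the current iterate. In DVR, each stored point follows its own random average. Here all stored points are reset to one common average, which is why the batch constant $M_i$ can be used. The probing point and the way its variance is paid for come from Allen-Zhu (2018) and Zhou et al. (2018).

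The next result, proved in Appendix D, gives the limits of Theorem 1.

**Proposition 1.**

*(a) There is a universal $c_1>0$ with the following property. Let $n=1$, let $\sigma,L_1,\dots,L_m$ be arbitrary, and let $M\ge\sigma+\max_jL_j$. Any randomized algorithm that guarantees $\mathbb E[\mathrm{err}]\le c_1R^2$ makes at least $c_1\sum_j\sqrt{1+L_j/\sigma}$ queries in expectation on some instance.*

*(b) For fixed regularity constants and fixed $\delta,\varepsilon$, there are $(\delta,\varepsilon)$-reliable methods, not of fixed-step type, for which every local simulation with $\mathbb E[\mathrm{err}]\le\varepsilon$ needs $\Omega(R)$ queries.*

For $n=1$, the single call $(0,1,0)$ with output $v$ is $(\delta,2\delta/\mu)$-reliable. Part (a) therefore shows that, for fixed $\eta$, Theorem 1 is optimal up to its logarithm. For equal $L_j$, lower bounds of this type are due to Woodworth and Srebro (2016) and Lan and Zhou (2018). Part (b) shows that some restriction on the method is necessary, since Theorem 1 would give $O(\log R)$ queries.

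## 4 Acceleration

Theorem 1 applies to momentum methods, so removing the dual oracle does not cost acceleration. We illustrate this with the single-step dual accelerated method (SSDA) of Scaman et al. (2017), taking $\sigma_i=\sigma$, $M_i=M$ and $\eta=1/2$.

**Theorem 2.** *Under (2), SSDA with simulated conjugate gradients reaches $\mathbb E[\mathrm{err}]\le\varepsilon$ with*

$$\Big\lceil\sqrt{3\kappa_b/\gamma}\,\log\Big(1+\frac{32R'^2}{\gamma\sigma^2\varepsilon}\Big)\Big\rceil$$

*multiplications by $W$. The expected number of queries at node $i$ is*

$$O\Big(\sum_{j=1}^m\sqrt{1+L_{ij}/\sigma}\ \log\Big(2+\frac{n\kappa_b^2R^2}{\gamma\varepsilon}\Big)\Big).$$

The proof is in Appendix C. This is a directly accelerated dual-free method, with neither Catalyst nor Chebyshev iterations. Its communication complexity matches the lower bound of Scaman et al. (2017). The sum over $j$ is at most the quantity $m+\sqrt{m\kappa_s}$ of Li et al. (2022), and it is smaller by a factor of up to order $\sqrt m$ when the $L_{ij}$ are unbalanced. We do not claim optimality in $n$: methods that pool strong convexity across nodes, such as that of Liu et al. (2024), can use fewer queries on large networks.

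## 5 Conclusion

A fixed-step method can be designed with dual oracles and then run with stochastic gradients, for the query cost of one subproblem. The reduction needs the coefficients of the method in advance, and it controls the squared distance to the solution in expectation. It does not cover randomized outer methods. We have not optimized the dependence on $\eta$ or tested the construction numerically.

---

Appendix A proves that certificates exist, and Appendix B analyzes Algorithm 1 and proves Theorem 1. Appendix C treats SSDA, and Appendix D proves the lower bounds.

## A Existence of certificates

We use two properties of the Fenchel gap. For closed convex $h$ and $\tau\ge0$,

$$G_h(v,y)=G_{h^*}(y,v),\qquad G_{h+\frac\tau2\|\cdot\|^2}(v,y+\tau v)\le G_h(v,y). \tag{9}$$

For the second, write $G_h(v,y)=\sup_z\{h(v)-h(z)+\langle y,z-v\rangle\}$. The modification subtracts $\frac\tau2\|z-v\|^2$ inside the supremum.

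*Proof of Lemma 1.* A *configuration*, in any dimension, consists of:

- vectors $x^\star,y_1^\star,\dots,y_n^\star$ satisfying (2) and $\sum_iy_i^\star=0$;
- answers $(v_k,y_k)$ satisfying the linear equations of the method;
- an arbitrary real number $\phi_k$ for each call.

For a call $k$ to node $i$, set

$$Q_k=y_k-y_i^\star-\mu_i(v_k-x^\star),\qquad P_k=v_k-x^\star-Q_k/\Gamma_i,\qquad \psi_k=\langle P_k,Q_k\rangle+\delta-\phi_k .$$

In an actual run, $P_k=p_k-p_i^\star$ and $Q_k=q_k-q_i^\star$. Give each node an extra index $\star$, with $P_\star=Q_\star=0$ and $\phi_\star=\psi_\star=0$. For distinct indices $k,l$ of the same node, define

$$E_{kl}=\phi_k+\psi_l-\langle P_k,Q_l\rangle .$$

**Interpolation.** We show that $\mathrm{err}\le\varepsilon$ whenever all $E_{kl}\ge0$. At node $i$, let

$$h(z)=\max_l\{\langle Q_l,z\rangle-\psi_l\},$$

where $l$ ranges over the calls to $i$ and $\star$. Then $h\ge0=h(0)$, $h(P_k)\le\phi_k$ and $h^*(Q_k)\le\psi_k$. Hence $G_h(P_k,Q_k)\le\delta$.

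The Moreau envelope $\tilde h=(h^*+\frac1{2\Gamma_i}\|\cdot\|^2)^*$ is convex and $\Gamma_i$-smooth, with $\nabla\tilde h(0)=0$. Therefore

$$\tilde f_i(x)=\tilde h(x-x^\star)+\frac{\mu_i}2\|x-x^\star\|^2+\langle y_i^\star,x\rangle$$

is $\mu_i$-strongly convex and $H_i$-smooth, with gradient $y_i^\star$ at $x^\star$. In particular, $x^\star$ minimizes $\sum_i\tilde f_i$. Two applications of (9) give

$$G_{\tilde f_i}(v_k,y_k)\le G_{\tilde h}(v_k-x^\star,Q_k)\le G_h(P_k,Q_k)\le\delta .$$

The answers are thus $\delta$-accurate for the functions $\tilde f_i$, and reliability gives $\mathrm{err}\le\varepsilon$.

**Separation.** The set of values $(\mathrm{err},(E_{kl}))$ taken by configurations is convex. To mix two configurations with weights $\tau$ and $1-\tau$, scale their vectors by $\sqrt\tau$ and $\sqrt{1-\tau}$, concatenate them, and take the same mixture of the $\phi_k$.

This set is disjoint from the open convex set $\{\mathrm{err}>\varepsilon,\ \text{all }E_{kl}>0\}$. Hence there are $\lambda_0,\lambda_{kl}\ge0$, not all zero, such that every configuration satisfies

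$$\lambda_0(\mathrm{err}-\varepsilon)+\sum\lambda_{kl}E_{kl}\le0 .$$

The configuration with zero vectors and $\phi_k=\delta/2$ has all $E_{kl}>0$. Thus $\lambda_0>0$, and we normalize $\lambda_0=1$.

Each $\phi_k$ is unconstrained, so its coefficient must vanish. This means $\sum_l\lambda_{kl}=\sum_l\lambda_{lk}$, where both sums include $l=\star$. Let $\Lambda^i_{kk}$ be this common value, and let $\Lambda^i_{kl}=-\lambda_{kl}$ for distinct calls. Row $k$ then sums to $\lambda_{k\star}\ge0$, and column $k$ sums to $\lambda_{\star k}\ge0$. Expanding $\sum\lambda_{kl}E_{kl}$ gives (4). ∎

## B Convergence results for Algorithm 1

Fix a node with $\sum_kw_k>0$; otherwise its bracket in (4) is already nonnegative. Index the steps of Algorithm 1 by $t=1,2,\dots$ across all calls. In this appendix, $w_t$ is the weight of step $t$, $(p_t,q_t)$ is its output, and state variables with index $t$ are taken at the end of the step.

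All weights, rates and reset times are deterministic. The vectors $\hat c$ may depend on all earlier draws, at any node. There are finitely many outcomes, so all expectations exist.

Since $\rho_t'=\omega_t/\Omega_t$, the averages satisfy

$$\Omega_t=1+\sum_{\tau\le t}\omega_\tau,\qquad \Omega_t\bar u_t=\sum_{\tau\le t}\omega_\tau u_\tau,\qquad \Omega_t\bar s_t=\sum_{\tau\le t}\omega_\tau s_\tau .$$

Define the covariance

$$C_t'=\frac1{\Omega_t}\sum_{\tau\le t}\omega_\tau\langle u_\tau,s_\tau\rangle-\langle\bar u_t,\bar s_t\rangle .$$

### B.1 The Fenchel gap of the averages

**Lemma 2.** *For every $t$, $\ \mathbb E\,G_g(\bar u_t,\bar s_t)\le\mathbb E\,C_t'$.*

*Proof.* Let $z_{jt}$ be the value of $z_j$ in lines 3 and 4 of step $t$. Whether or not $j$ is drawn, define

$$x_{jt}=\frac{N_jz_{jt}+u_t}{N_j+1},\qquad e_{jt}=\nabla g_j(x_{jt}),\qquad \Delta_{jt}=e_{jt}-\nabla g_j(z_{jt}).$$

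**One summand.** We have $u_t=x_{jt}+N_j(x_{jt}-z_{jt})$. Fenchel's equality, followed by convexity and smoothness, gives

$$\begin{aligned}\langle u_t,e_{jt}\rangle-g_j^*(e_{jt})&=g_j(x_{jt})+N_j\langle e_{jt},x_{jt}-z_{jt}\rangle\\&\ge(N_j+1)g_j(x_{jt})-N_jg_j(z_{jt})+\frac{N_j}{2L_j}\|\Delta_{jt}\|^2 .\end{aligned}$$

Suppose that $z_j$ was last set to $z=\bar u_{t_0}$ and is used in steps $t_0+1,\dots,t$. Line 2 and (8) ensure $\Omega_t\le(1+1/N_j)\Omega_{t_0}$. Hence the coefficients in

$$\big(\Omega_{t_0}-N_j(\Omega_t-\Omega_{t_0})\big)\,g_j(z)+\sum_{t_0<\tau\le t}(N_j+1)\,\omega_\tau\,g_j(x_{j\tau})$$

are nonnegative. They sum to $\Omega_t$, and the corresponding barycenter is $\bar u_t$. By Jensen's inequality, this expression is at least $\Omega_tg_j(\bar u_t)$. Chaining over the resets, starting from $g_j(0)=0$, we get

$$\Omega_tg_j(\bar u_t)+\sum_{\tau\le t}\omega_\tau g_j^*(e_{j\tau})\le\sum_{\tau\le t}\omega_\tau\Big[\langle u_\tau,e_{j\tau}\rangle-\frac{N_j}{2L_j}\|\Delta_{j\tau}\|^2\Big]. \tag{10}$$

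**The noise.** Let $\mathbb E_t$ denote expectation over the draw of step $t$. Then $\mathbb E_t\zeta_t=\sum_j\Delta_{jt}$, and

$$\chi_t:=\frac{\omega_t^2\,\mathbb E_t\|\zeta_t\|^2}{\nu\Omega_t}=\omega_t\sum_j\frac{\|\Delta_{jt}\|^2}{\nu N_j}\le\omega_t\sum_j\frac{N_j}{4L_j}\|\Delta_{jt}\|^2 .$$

Put $A'=\frac\nu2\Omega_tu_t$. By line 3,

$$A'=A_{t-1}+\omega_t\Big(s_t-\sum_j\nabla g_j(z_{jt})-\frac\nu2u_t\Big).$$

Moreover,

$$\frac{\|A'\|^2}{\nu\Omega_t}=\langle A',u_t\rangle-\frac{\nu\Omega_t}4\|u_t\|^2,\qquad \frac{\|A_{t-1}\|^2}{\nu\Omega_{t-1}}\ge\langle A_{t-1},u_t\rangle-\frac{\nu\Omega_{t-1}}4\|u_t\|^2 .$$

Since $A_t=A'-\omega_t\zeta_t$, it follows that

$$\mathbb E_t\frac{\|A_t\|^2}{\nu\Omega_t}\le\frac{\|A_{t-1}\|^2}{\nu\Omega_{t-1}}+\omega_t\Big\langle s_t-\sum_je_{jt},\,u_t\Big\rangle-\frac{3\nu\omega_t}4\|u_t\|^2+\chi_t .$$

As in Nemirovski et al. (2009), we collect the noise in an auxiliary sequence. Let $B_0=0$ and

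$$B_t=B_{t-1}+\omega_t\Big(\frac\nu2u_t+\zeta_t-\sum_j\Delta_{jt}\Big).$$

The function $(B,\Omega)\mapsto\|B\|^2/\Omega$ is subadditive, so

$$\mathbb E_t\frac{\|B_t\|^2}{\nu\Omega_t}\le\frac{\|B_{t-1}\|^2}{\nu\Omega_{t-1}}+\frac{\nu\omega_t}4\|u_t\|^2+\chi_t .$$

With $\Psi_t=(\|A_t\|^2+\|B_t\|^2)/(\nu\Omega_t)$, summing the two bounds gives

$$\mathbb E\Psi_t\le\mathbb E\sum_{\tau\le t}\omega_\tau\Big[\Big\langle s_\tau-\sum_je_{j\tau},\,u_\tau\Big\rangle-\frac\nu2\|u_\tau\|^2+\sum_j\frac{N_j}{2L_j}\|\Delta_{j\tau}\|^2\Big]. \tag{11}$$

**Conclusion.** By construction, $A_t+B_t=\Omega_t\bar s_t-\sum_j\sum_{\tau\le t}\omega_\tau e_{j\tau}$. The conjugate of a sum is at most the infimal convolution of the conjugates, and $g_j^*(0)=0$. Jensen's inequality therefore yields

$$\Omega_tg^*(\bar s_t)\le\frac{\|A_t+B_t\|^2}{2\nu\Omega_t}+\sum_j\sum_{\tau\le t}\omega_\tau g_j^*(e_{j\tau})\le\Psi_t+\sum_j\sum_{\tau\le t}\omega_\tau g_j^*(e_{j\tau}),$$

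$$\Omega_tg(\bar u_t)\le\frac\nu2\sum_{\tau\le t}\omega_\tau\|u_\tau\|^2+\Omega_t\sum_jg_j(\bar u_t).$$

Adding these and using (10) and (11), we obtain

$$\Omega_t\,\mathbb E\big[g(\bar u_t)+g^*(\bar s_t)\big]\le\mathbb E\sum_{\tau\le t}\omega_\tau\langle u_\tau,s_\tau\rangle,$$

which is the claim. ∎

### B.2 The weighted inequality

**Lemma 3.** *If $\|x^\star\|\le R$, then $\ \mathbb E\sum_tw_t\langle p_t-p^\star,q_t-q^\star\rangle\ge-\delta\sum_tw_t$.*

*Proof.* Let $\tilde u_t=\bar u_{t-1}+(\rho_t'/\rho_t)(u_t-\bar u_{t-1})$. By lines 3 and 5, $(\bar u_t,\bar s_t)$ is also a running average of $(\tilde u_t,q_t)$, at the slower rate $\rho_t$:

$$\bar u_t=(1-\rho_t)\bar u_{t-1}+\rho_t\tilde u_t,\qquad \bar s_t=(1-\rho_t)\bar s_{t-1}+\rho_tq_t .$$

Define $X_t=\langle\tilde u_t-x^\star,q_t-q^\star\rangle$, $\ Z_0=\langle x^\star,q^\star\rangle$, and

$$Z_t=(1-\rho_t)Z_{t-1}+\rho_tX_t,\qquad C_t=Z_t-\langle\bar u_t-x^\star,\bar s_t-q^\star\rangle .$$

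**Comparing the two covariances.** Let $D_t=\langle\bar u_t-\bar u_{t-1},\bar s_t-\bar s_{t-1}\rangle$. We have $C_0=C_0'=0$, and expanding the products gives

$$C_t=(1-\rho_t)C_{t-1}+\frac{1-\rho_t}{\rho_t}D_t,\qquad C_t'=(1-\rho_t')C_{t-1}'+\frac{1-\rho_t'}{\rho_t'}D_t .$$

Line 1 makes $(1-\rho_t)/\rho_t=K(1-\rho_t')/\rho_t'$. Therefore

$$C_t-KC_t'=(1-\rho_t)(C_{t-1}-KC_{t-1}')+K(\rho_t'-\rho_t)C_{t-1}' .$$

By Lemma 2, $\mathbb EC_{t-1}'\ge0$, and by (8), $\rho_t'\ge\rho_t$. Induction gives

$$\mathbb EC_t\ge K\,\mathbb EC_t'\ge K\,\mathbb EG_g(\bar u_t,\bar s_t).$$

**Using batch smoothness.** Let $M'=M-\mu$ and $\xi=\nabla g(\bar u_t)$. Smoothness gives $G_g(x,s)\ge\|s-\nabla g(x)\|^2/(2M')$ for all $x,s$. Since $G_g(x^\star,q^\star)=0$,

$$\begin{aligned}\langle\bar u_t-x^\star,\bar s_t-q^\star\rangle+KG_g(\bar u_t,\bar s_t)&=G_g(x^\star,\bar s_t)+G_g(\bar u_t,q^\star)+(K-1)G_g(\bar u_t,\bar s_t)\\&\ge\frac{\|\bar s_t-q^\star\|^2+\|\xi-q^\star\|^2+(K-1)\|\bar s_t-\xi\|^2}{2M'}\\&\ge\Big(1-\frac1{2K}\Big)\frac{\|\bar s_t-q^\star\|^2}{M'} .\end{aligned}$$

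The last line is obtained by minimizing over $\xi$. The choice $K=3/\eta$ gives

$$\Big(1-\frac1K\Big)\Big(1-\frac1{2K}\Big)\ge1-\frac\eta2\ge\frac MH\ge\frac{M'}\Gamma .$$

Thus, for all $t\ge0$,

$$\Big(1-\frac1K\Big)\mathbb EZ_t\ge\frac1\Gamma\,\mathbb E\|\bar s_t-q^\star\|^2 . \tag{12}$$

**Telescoping.** We have $p_t=\tilde u_t+(q_t-2\bar s_{t-1})/\Gamma$ and $p^\star=x^\star-q^\star/\Gamma$. Hence

$$\langle p_t-p^\star,q_t-q^\star\rangle=X_t+\frac{\|q_t-\bar s_{t-1}\|^2-\|\bar s_{t-1}-q^\star\|^2}\Gamma .$$

Since $\rho_t=Kw_t/S_t$, we also have

$$w_tX_t=\frac{S_tZ_t-S_{t-1}Z_{t-1}}K+\Big(1-\frac1K\Big)w_tZ_{t-1}.$$

Combining these two identities with (12) at time $t-1$ gives

$$w_t\,\mathbb E\langle p_t-p^\star,q_t-q^\star\rangle\ge\frac{S_t\,\mathbb EZ_t-S_{t-1}\,\mathbb EZ_{t-1}}K .$$

Now sum over $t$. The final $\mathbb EZ_t$ is nonnegative by (12), and $S_0Z_0/K\le S_0MR^2=\delta\sum_tw_t$. ∎

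### B.3 Proof of Theorem 1

**Error.** The function $(p,q)\mapsto\langle p-p^\star,q-q^\star\rangle$ is concave on the affine set $\{\hat ap+\hat bq=\hat c\}$. The weighted average over the pieces of a call is therefore a valid answer, and its value is at least the weighted average of their values. By Lemma 3 and (6), each bracket in (4) has nonnegative expectation. Hence $\mathbb E[\mathrm{err}]\le\varepsilon$.

**Queries.** Let $\ell=\log(1+MR^2/\delta)$. The final value of $S$ is $e^\ell S_0$, so (8) gives

$$\sum_t\rho_t'\le K^2\sum_t\frac{w_t}{S_t}\le K^2\ell .$$

Line 4 thus queries summand $j$ at most $N_jK^2\ell$ times in expectation.

Since $\rho_t'\le1/3$, the final value of $\log\Omega$ is at most $\frac32K^2\ell$. Each reset in line 2 multiplies $\Omega^{(j)}$ by at least

$$\Big(1+\frac1{N_j}\Big)\Big(1-\frac1{3N_j}\Big)\ge1+\frac1{3N_j}\ge e^{1/(4N_j)} .$$

So there are at most $6N_jK^2\ell$ resets. Including the query at $0$, the total is at most $1+7K^2N_j\ell$, which is the stated bound. ∎

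## C Proof of Theorem 2

By Theorem 1, it suffices to show that SSDA is reliable. Here $\mu=\sigma/2$ and $H=3M/2$. The matrix $W$ is symmetric and positive semidefinite, and its kernel consists of the constant vectors. Normalize $\lambda_{\max}(W)=1$.

On the range of $\sqrt W$, the function $\Phi(\xi)=\sum_if_i^*((\sqrt W\xi)_i)$ is $\mu^{-1}$-smooth and $(r^2/\mu)$-strongly convex, where $r=\sqrt{\gamma\mu/H}$. Its minimizer satisfies $\sqrt W\xi^\star=y^\star$. Starting from $x_0=z_0=0$, SSDA iterates

$$\xi_t=\frac{x_t+rz_t}{1+r},\qquad x_{t+1}=\xi_t-\mu\nabla\Phi(\xi_t),\qquad z_{t+1}=(1-r)z_t+r\xi_t-\frac\mu r\nabla\Phi(\xi_t).$$

It outputs $\theta^{(i)}=\nabla f_i^*((\sqrt Wx_T)_i)$. After multiplying the iterates by $\sqrt W$, this is a fixed-step method with one multiplication by $W$ per iteration.

Define

$$V_t=\Phi(x_t)-\Phi(\xi^\star)+\frac{r^2}{2\mu}\|z_t-\xi^\star\|^2 .$$

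We use the standard potential inequality for Nesterov's constant-momentum method: from any state, an exact step gives $V_{t+1}\le(1-r)V_t$ (d'Aspremont et al., 2021, Chapter 4). Also, $V_0\le\|\xi^\star\|^2/\mu\le R'^2/(\gamma\mu)$.

A $\delta$-accurate conjugate gradient is within $\sqrt{2\delta/\mu}$ of the exact one. The error $e$ on $\nabla\Phi$ therefore satisfies $\|e\|^2\le2n\delta/\mu$. By smoothness, $\sqrt{\Phi-\Phi(\xi^\star)}$ is $(2\mu)^{-1/2}$-Lipschitz, so this error changes $\sqrt{V_{t+1}}$ by at most $\sqrt\mu\,\|e\|$. Hence

$$\sqrt{V_{t+1}}\le(1-r/2)\sqrt{V_t}+\sqrt{2n\delta}.$$

Next, $\Phi(x_T)-\Phi(\xi^\star)$ is the Bregman divergence of $\sum_if_i^*$ between $\sqrt Wx_T$ and $y^\star$. Exact outputs thus have error at most $2V_T/\mu$. Accounting for the inexact last call,

$$\sqrt{\mathrm{err}}\le\sqrt{\frac{2V_T}\mu}+\sqrt{\frac{2n\delta}\mu}\le e^{-rT/2}\frac{\sqrt2\,R'}{\mu\sqrt\gamma}+\frac6r\sqrt{\frac{n\delta}\mu}.$$

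Take $T$ as in the statement and $\delta=\mu r^2\varepsilon/(144n)$. Each term is then at most $\sqrt\varepsilon/2$, so SSDA is $(\delta,\varepsilon)$-reliable. Finally, $MR^2/\delta=864\,n\kappa_b^2R^2/(\gamma\varepsilon)$. ∎

## D Proof of Proposition 1

**Part (a).** Let $k_j=\lfloor\sqrt{1+L_j/\sigma}\rfloor$ and $d=\sum_jk_j$. Replacing $f$ by $\tau^2f(\cdot/\tau)$ preserves the regularity constants, so we may assume $R^2=d$.

Split the coordinates into blocks of sizes $k_j$, and draw independent standard exponential variables $b_1,\dots,b_d$. With $a_j=1+\sigma/L_j$, define

$$f_j(x)=\max\Big\{\langle p,\,x+a_j(\mathbf 1-b)\rangle-\frac{\|p\|^2}{2L_j}\ :\ p\ge0\text{ supported on block }j,\ \sum_lp_l\le\sigma k_j\Big\}.$$

This function is convex and $L_j$-smooth, and its gradient is the maximizer $p$. The blocks are disjoint, so $f$ is $(\sigma+\max_jL_j)$-smooth. At $x=-(\mathbf 1-b)_+$, the maximizer equals $-\sigma x$ on the block. Hence $x^\star=-(\mathbf 1-b)_+$ and $\|x^\star\|\le R$.

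At a query point $x$, let $r_l=b_l-x_l/a_j$. The maximizer has the form $p_l=L_j(a_j-a_jr_l-\lambda)_+$ for some $\lambda\ge0$. Its entries are at most $\sigma k_j$, and $L_ja_j\ge\sigma k_j^2$. So $p_l>0$ implies $r_l\le r_{l'}+1/k_j$ for every $l'$ in the block.

We strengthen the oracle. At each query, it reveals every hidden $b_l$ of the block whose $r_l$ is within $1/k_j$ of the smallest hidden one. The maximizer is supported on revealed coordinates, so the revealed values determine the gradient.

By memorylessness, the hidden $b_l$ remain independent given the history, each equal to a known nonnegative shift plus a standard exponential. Given the smallest hidden $r_l$, each other one falls in the window with probability at most $1/k_j$. Each query therefore reveals at most two coordinates in conditional expectation.

Let $Q$ be the number of queries. If $b_l$ is still hidden at the end and its shift is at most $1/2$, then $x_l^\star$ has conditional variance at least a universal constant $c_0>0$. Every hidden coordinate with $b_l\le1/2$ is of this kind, and $\mathbb P(b_l\le1/2)>1/3$. Hence

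$$\mathbb E[\mathrm{err}]\ge c_0\,(d/3-2\,\mathbb EQ).$$

So $\mathbb E[\mathrm{err}]\le c_0R^2/6$ forces $\mathbb EQ\ge d/12\ge\frac1{24}\sum_j\sqrt{1+L_j/\sigma}$.

**Part (b).** Let $n=2$, $m=1$, $\sigma_i=1$, $L_{i1}=2$, $M_i=3$ and $\varepsilon=1/128$. For an integer $T$, let $R=2T$ and $R'=8T$.

The method calls both gradients at every point of a net of the ball of radius $R$. It outputs the point where the sum of the two answers has the smallest norm. By smoothness and strong convexity, it is $(\delta,\varepsilon)$-reliable when $\delta$ and the mesh of the net are small enough absolute constants.

Now take $d=1$. Draw $\iota\in\{0,1\}^T$ and $J\in\{1,\dots,T\}$ uniformly and independently, and set

$$f_1'(x)=2x+\sum_{k=1}^T\iota_k\,(1-|x-2k|)_+,\qquad f_2'(x)=x-6J .$$

Then $x^\star=2J-\iota_J/4$, and (2) holds. The calls to node 1 carry no information about $J$, and each query at node 1 depends on at most one $\iota_k$. If this node makes $Q$ queries, it learns $\iota_J$ with probability at most $\mathbb EQ/T$. Otherwise $x^\star$ has conditional variance $1/64$. Therefore

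$$\mathbb E[\mathrm{err}]\ge\frac{1-\mathbb EQ/T}{64},$$

and $\mathbb E[\mathrm{err}]\le\varepsilon$ forces $\mathbb EQ\ge T/2=R/4$. ∎
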